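# A Short Proof of Ferro's Minimax Theorem for n-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We give a short, self-contained proof of Ferro's minimax equality for n-valued functions on a product of convex sets, the second of which is compact. The functions are upper bounded, properly quasi-concave and upper semicontinuous on segments in the first variable, and properly quasi-convex and lower semicontinuous in the second. The central step uses neither approximation nor scalarization, and it holds for values in any partially ordered set.*

## 1. – Introduction.

Sion's theorem [10] gives the equality

$$\sup_{x\in X}\min_{y\in Y} f(x,y)=\min_{y\in Y}\sup_{x\in X} f(x,y)$$

when $X$ and $Y$ are convex, $Y$ is compact, and the real function $f$ is quasi-concave and upper semicontinuous in $x$, and quasi-convex and lower semicontinuous in $y$.

The main result of Ferro's paper [1] is its Theorem 5.1, which extends this equality to $\mathbf R^n$ ordered by a cone, under proper quasi-convexity and a boundedness assumption. Later vector-valued results may be found in [2], [4].

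Ferro's proof follows the level set method of Joó [5] and Stachó [11], which rests on connectedness, an idea going back to Wu [12]. The short proofs of the scalar theorem in [3], [6], [8] are of the same kind; see [7] for a recent use of [8].

In the versions known to us, this method needs room above the level under consideration, in order to use semicontinuity in $x$. Thus [8] works with two real levels, while [1] perturbs the level by multiples of an interior point of the cone and needs a separate result on convergent subsequences of values. Deducing Ferro's theorem from the scalar one by scalarization requires all of the scalar proof and a further semicontinuity argument (see Remark 4.4).

Here we keep the classical reduction to two disjoint level sets, and replace the rest by a comparison of the values of $f$ at three points of a segment in $Y$. We have not found this argument in the literature. It uses only the order relation on the values, so the perturbed levels and the limit arguments disappear, and the vector case of this step costs no more than the scalar one.

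Sections 2 and 3 contain the definitions and one lemma each. The lemmas serve only to show that the extrema in the statement exist. Section 4 contains the central argument (Theorem 4.1) and Ferro's theorem (Theorem 4.2). No result of the cited papers is assumed.

## 2. – Cones and directed sets in $\mathbf R^n$.

Fix a closed convex cone $K\subset\mathbf R^n$ with $K\cap(-K)=\{0\}$, and write $p\le q$ when $q-p\in K$. The further condition $\operatorname{int}K\ne\emptyset$ of [1] will not be needed.

We use the notation of [1]. For $A\subset\mathbf R^n$, the set $\operatorname{Sup}A$ consists of the maximal elements of $\operatorname{cl}A$, together with $+\infty$ if some chain in $\operatorname{cl}A$ has no upper bound. The set $\operatorname{Inf}A$ is defined symmetrically, and $\operatorname{Min}A=A\cap\operatorname{Inf}A$. For $f\colon X\times Y\to\mathbf R^n$ we set

$$\operatorname*{Sup}_{x\in X}\operatorname*{Min}_{y\in Y}f(x,y)=\operatorname{Sup}\bigcup_{x\in X}\operatorname{Min}f(x,Y),\qquad \operatorname*{Min}_{y\in Y}\operatorname*{Sup}_{x\in X}f(x,y)=\operatorname{Min}\bigcup_{y\in Y}\operatorname{Sup}f(X,y).$$

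Infinite elements will not occur under our hypotheses.

A non-empty subset $A$ of a partially ordered set is *upward directed* if any two of its elements, and hence any finitely many, have an upper bound in $A$. *Downward directed* sets are defined symmetrically.

LEMMA 2.1. – Let $A\subset\mathbf R^n$.

(i) If $A$ has a least element $m$, then $\operatorname{Min}A=\{m\}$.

(ii) If $A$ is upward directed and upper bounded, then it has a least upper bound $s$, and $\operatorname{Sup}A=\{s\}$.

PROOF. – Passing from $A$ to $\operatorname{cl}A$ changes neither the upper nor the lower bounds, because $K$ is closed. So in (i) $m$ is the least element of $\operatorname{cl}A$, which gives the assertion.

For (ii), let $c$ be an upper bound of $A$. The closed sets $\{p\in\operatorname{cl}A: p\ge a\}$, $a\in A$, have the finite intersection property. They are also bounded in norm: if $a\le p_j\le c$ and $\|p_j\|\to\infty$, a cluster point $e$ of $p_j/\|p_j\|$ would be a unit vector with $0\le e\le0$. Hence they have a common point $s$. This point lies in $\operatorname{cl}A$ and is an upper bound of $A$, so it is the greatest element of $\operatorname{cl}A$. Both assertions follow. □

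## 3. – Convexity and semicontinuity of functions with ordered values.

From now on $P$ is a partially ordered set, vector spaces are real, and the domains of functions are non-empty. A segment $[z_1,z_2]$ carries its usual topology.

DEFINITION 3.1. – Let $Z$ be a convex set and $\varphi\colon Z\to P$. The *level sets* of $\varphi$ are the sets $\{z\in Z:\varphi(z)\le p\}$, $p\in P$. We call $\varphi$:

(i) *properly quasi-convex* if, whenever $z_1,z_2\in Z$ and $z\in[z_1,z_2]$, we have $\varphi(z)\le\varphi(z_1)$ or $\varphi(z)\le\varphi(z_2)$;

(ii) *lower semicontinuous on segments* if each level set meets each segment of $Z$ in a closed subset of that segment;

(iii) *lower semicontinuous*, when $Z$ lies in a topological vector space, if each level set is closed in $Z$.

Reversing the order in (i) and (ii) defines *properly quasi-concave* and *upper semicontinuous on segments*. □

Clearly (i) makes the level sets convex, and (iii) implies (ii). The next lemma isolates the idea behind [1, Theorems 4.7 and 4.8].

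LEMMA 3.2. – Let $Z$ be a convex set and $\varphi\colon Z\to P$.

(i) If $\varphi$ is properly quasi-convex and lower semicontinuous on segments, then $\varphi(Z)$ is downward directed. If it is properly quasi-concave and upper semicontinuous on segments, then $\varphi(Z)$ is upward directed.

(ii) If $Z$ is compact and $\varphi$ is properly quasi-convex and lower semicontinuous, then $\varphi(Z)$ has a least element.

PROOF. – (i) In the first case, given $z_1,z_2\in Z$, the sets $\{z\in[z_1,z_2]:\varphi(z)\le\varphi(z_i)\}$, $i=1,2$, are closed and non-empty and cover the segment. By connectedness they meet. The second case follows by reversing the order.

(ii) By (i), the closed sets $\{z\in Z:\varphi(z)\le\varphi(z')\}$, $z'\in Z$, have the finite intersection property. Hence they have a common point. □

## 4. – Minimax theorems.

In this section $X$ is a convex subset of a vector space, $Y$ is a compact convex subset of a topological vector space, and $f\colon X\times Y\to P$. We consider the conditions:

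(H₁) each $f(\cdot,y)$ is properly quasi-concave and upper semicontinuous on segments;

(H₂) each $f(x,\cdot)$ is properly quasi-convex and lower semicontinuous.

THEOREM 4.1. – Assume (H₁) and (H₂), and let $\alpha\in P$. If each of the sets

$$C(x)=\{y\in Y: f(x,y)\le\alpha\},\qquad x\in X,$$

is non-empty, then they have a common point.

PROOF. – *Step 1: the classical reduction.* The sets $C(x)$ are closed and convex. If they have no common point, compactness gives $C(x_1)\cap\dots\cap C(x_h)=\emptyset$ for some $x_1,\dots,x_h\in X$. Take $h$ as small as possible; then $h\ge2$. Put $a=x_1$, $b=x_2$ and

$$G=C(x_3)\cap\dots\cap C(x_h),\qquad L(x)=G\cap C(x),$$

where $G=Y$ if $h=2$. Every $L(x)$ is closed and convex, and it is non-empty by the choice of $h$, whereas $L(a)\cap L(b)=\emptyset$. Proper quasi-concavity gives

$$L(x)\subset L(x')\cup L(x'')\qquad\text{for } x\in[x',x''].\tag{1}$$

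So for $x\in[a,b]$ the connected set $L(x)$ lies either in $L(a)$ or in $L(b)$.

*Step 2: two points suffice for the whole segment.* The sets $L(x)$, $x\in[a,b]$, which lie in $L(a)$ are nested. Indeed, let $L(x)$ and $L(x')$ be two of them, named so that $x\in[x',b]$. Since $L(x)$ misses $L(b)$, (1) gives $L(x)\subset L(x')$.

By compactness these sets have a common point $u\in L(a)$. In the same way, those which lie in $L(b)$ have a common point $v\in L(b)$. Therefore

$$f(x,u)\le\alpha\quad\text{or}\quad f(x,v)\le\alpha\qquad\text{for every }x\in[a,b].\tag{2}$$

*Step 3: a point between them.* The segment $[u,v]\subset G$ is connected, so it contains a point $w$ outside $L(a)\cup L(b)$. Thus $f(a,w)\not\le\alpha$ and $f(b,w)\not\le\alpha$. For $y\in Y$ let

$$S(y)=\{x\in[a,b]: f(x,y)\ge f(a,w)\ \text{ or }\ f(x,y)\ge f(b,w)\}.$$

This set is closed in $[a,b]$ by (H₁), and by the choice of $w$

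$$f(x,y)\le\alpha\quad\Longrightarrow\quad x\notin S(y).\tag{3}$$

Proper quasi-concavity gives $S(w)=[a,b]$. Proper quasi-convexity gives $S(w)\subset S(u)\cup S(v)$, since for each $x$ we have $f(x,u)\ge f(x,w)$ or $f(x,v)\ge f(x,w)$.

So the closed sets $S(u)$ and $S(v)$ cover $[a,b]$. They are disjoint by (2) and (3). Neither is the whole segment, since $a\notin S(u)$ and $b\notin S(v)$ by (3). This contradicts the connectedness of $[a,b]$. □

We now come to Ferro's theorem.

THEOREM 4.2. – Let $P=\mathbf R^n$, ordered by $K$ as in Section 2. Assume (H₁) and (H₂), and let $f(\cdot,y)$ be upper bounded for each $y\in Y$. Then there is $\alpha\in\mathbf R^n$ such that

$$\operatorname*{Sup}_{x\in X}\operatorname*{Min}_{y\in Y}f(x,y)=\{\alpha\}=\operatorname*{Min}_{y\in Y}\operatorname*{Sup}_{x\in X}f(x,y).$$

PROOF. – By Lemmas 3.2 and 2.1, each $f(x,Y)$ has a least element $m(x)$, each $f(X,y)$ has a least upper bound $s(y)$, and

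$$\operatorname{Min}f(x,Y)=\{m(x)\},\qquad\operatorname{Sup}f(X,y)=\{s(y)\},\qquad m(x)\le f(x,y)\le s(y).$$

As observed in [1, Theorem 4.9], $m$ inherits the two properties in (H₁). It is upper semicontinuous on segments because $\{x:m(x)\ge p\}=\bigcap_{y}\{x:f(x,y)\ge p\}$. It is properly quasi-concave because, if $x\in[a,b]$ and $y$ is chosen with $m(x)=f(x,y)$, then $m(x)\ge f(a,y)\ge m(a)$ or $m(x)\ge f(b,y)\ge m(b)$.

By Lemma 3.2 the set $m(X)$ is upward directed, and every $s(y)$ is an upper bound of it. By Lemma 2.1 it has a least upper bound $\alpha$, with $\operatorname{Sup}m(X)=\{\alpha\}$ and $\alpha\le s(y)$ for all $y$.

Since $m(x)\le\alpha$ for all $x$, Theorem 4.1 gives $y_0\in Y$ with $f(x,y_0)\le\alpha$ for all $x$, that is, $s(y_0)\le\alpha$. Thus $\alpha=s(y_0)$ is the least element of $s(Y)$, and $\operatorname{Min}s(Y)=\{\alpha\}$. □

REMARK 4.3. – Theorem 4.2 contains [1, Theorem 5.1] in full. Hypothesis (ii) there is (H₂). Hypothesis (i) there asks that each $-f(\cdot,y)$ be lower bounded, properly quasi-convex and lower semicontinuous on the finite dimensional sections of $X$. This gives our boundedness assumption, and it gives (H₁) because every segment lies in such a section.

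Moreover, if $P$ is any complete lattice and (H₁), (H₂) hold, then Lemma 3.2 (ii) and Theorem 4.1 with $\alpha=\sup_x\min_y f(x,y)$ give $\sup_x\min_y f(x,y)=\min_y\sup_x f(x,y)$. The choice $P=[-\infty,+\infty]$ yields Sion's theorem. □

REMARK 4.4. – If $k_0\in\operatorname{int}K$, one may try instead to apply the scalar theorem to $\xi\circ f$, where $\xi(p)=\min\{t\in\mathbf R:p\le\alpha+tk_0\}$. However, composition with $\xi$ does not by itself preserve upper semicontinuity in the sense of Definition 3.1.

For example, take $K=\mathbf R^2_+$, $\alpha=0$ and $k_0=(1,1)$, and let $\varphi(0)=(0,0)$ and $\varphi(t)=(-1/t,1)$ for $0<t\le1$. Then $\varphi$ is upper bounded and all the sets $\{t:\varphi(t)\ge p\}$ are closed, but $\xi\circ\varphi$ equals $0$ at $0$ and $1$ elsewhere. That route therefore needs an additional argument using proper quasi-concavity, such as [1, Proposition 4.6]. Step 3 avoids this because it applies semicontinuity only at the two levels $f(a,w)$ and $f(b,w)$, exactly in the form in which it is assumed. □
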